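# Why Do Multiple Potentials Determine Walk Profiles?

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional encodings (PEs) for directed graphs should reveal how two nodes are joined by walks that mix forward and backward edges. Huang, Wang and Li proved that magnetic eigenvalues and eigenvectors at $\lceil L/2\rceil+1$ potentials determine the counts of these walks, called the *walk profile*, up to length $L$. Their proof and its later streamlining both set up a Fourier linear system and argue that it can be solved. We give a one-paragraph proof with no linear system: the walk profile is the coefficient list of a real polynomial, and the PE evaluates that polynomial at more points than its degree. The proof allows arbitrary real weights and gives a closed recovery formula for every admissible choice of potentials. Separately, we show that its count of evaluation points is the exact condition for recovery on real-weighted graphs.

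## 1 Introduction

Magnetic PEs store edge directions in the phases of a Hermitian matrix, with a potential $q$ setting the size of the phase (Geisler et al., 2023). Huang et al. (2025a) proposed using several potentials together. Their main theorem says that the resulting *Multi-q Mag-PE* of two nodes determines the walk profile between them.

The known proofs are elementary, but they pass through a system of equations, enlarge it, and appeal to its solvability. This note reaches the answer directly. Its contributions are:

- We prove the theorem (Theorem 4.2) from the spectral theorem and one fact of school algebra: **a nonzero polynomial has no more roots than its degree**.
- The proof ends in a **closed formula for arbitrary potentials**. The earlier explicit formula requires an evenly spaced grid.
- We show that the one inequality used in the proof is **also necessary** (Theorem 4.1). The main proof does not depend on this result or on either appendix.

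## 2 Related Works

**Recovery of walk profiles.** Huang et al. (2025a, Appendix A.2) track the phase of each walk and collect the profiles in a zero-padded matrix of unknowns. They then add conjugate equations at the potentials $\frac12-q$ and invoke the full rank of a rectangular Fourier matrix.

The simplest earlier argument we know is in the main text of Huang et al. (2025b). It expands a power of the magnetic matrix in one line, splits the resulting system into real and imaginary parts, and solves it on an evenly spaced grid by the inverse Fourier transform. For other potentials it asserts solvability and remarks that an analytical solution may not exist. Xie and Wang (2026) apply this Fourier correspondence to Krylov-based PEs.

We owe two ideas to Huang et al. (2025a,b): expanding the matrix power, and using conjugation to halve the number of potentials. What we change is the inversion. Our tool, Lagrange interpolation, is classical, as is its equivalence with inverting a Vandermonde matrix.

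**Magnetic matrices.** The Hermitian matrix used here appears in Mohar (2020). Our lower bound adapts the Aharonov–Bohm cages of Vidal et al. (1998), in which destructive interference confines a particle at special values of the magnetic flux.

## 3 Preliminaries

**Directed graphs.** A graph on $n$ nodes is a matrix $\boldsymbol A\in\mathbb R^{n\times n}$, where $\boldsymbol A_{s,t}$ is the weight of the edge $s\to t$. Unweighted graphs have entries in $\{0,1\}$. We write $e_t$ for the standard basis vector of node $t$ and $\dagger$ for conjugate transpose.

**Multi-q Mag-PE.** For $q\in\mathbb R$, the magnetic adjacency matrix is
$$\boldsymbol A_q=w\boldsymbol A+\bar w\boldsymbol A^\top,\qquad w=e^{i2\pi q}.$$
It is Hermitian, so $\boldsymbol A_q=\boldsymbol V_q\operatorname{diag}(\boldsymbol\lambda^q)\boldsymbol V_q^\dagger$ for a unitary $\boldsymbol V_q$. Let $z_u^q$ be row $u$ of $\boldsymbol V_q$. For $\vec q=(q_1,\dots,q_Q)$, the PE $(\boldsymbol\lambda^{\vec q},z_u^{\vec q},z_v^{\vec q})$ of a node pair lists $(\boldsymbol\lambda^q,z_u^q,z_v^q)$ for each $q$ in $\vec q$.

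**Magnetic Laplacian.** Suppose the total degrees $d_u$ are positive, and let $\boldsymbol D=\operatorname{diag}(d_u)$ and $\boldsymbol N=\boldsymbol D^{-1/2}\boldsymbol A\boldsymbol D^{-1/2}$. The Magnetic Laplacian is $\boldsymbol L_q=\boldsymbol I-\boldsymbol N_q$. Its PE is that of the weighted graph $\boldsymbol N$, with each eigenvalue $\lambda$ replaced by $1-\lambda$. A theorem for all real matrices therefore gives both the walk profile from $\boldsymbol A_q$ and the normalized walk profile, that of $\boldsymbol N$, from $\boldsymbol L_q$.

This setting contains that of the proof in Huang et al. (2025a), which works with powers of the same $\boldsymbol A_q$ and also excludes reciprocal edges. Appendix B discusses the conventions.

## 4 Why Do Multiple Potentials Determine Walk Profiles?

### 4.1 Walk Profile: the Coefficients of One Polynomial

**Definition 4.1 (Walk Profile; Huang et al., 2025a).** A *bidirectional walk* is a sequence of nodes with each step marked forward or backward. A step from $s$ to $t$ has weight $\boldsymbol A_{s,t}$ if forward and $\boldsymbol A_{t,s}$ if backward. The weight of a walk is the product of its step weights. The *walk profile* $\Phi_{u,v}(\ell,k)$ is the total weight of the walks from $u$ to $v$ with $\ell$ steps, exactly $k$ of them forward.

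On an unweighted graph, this is the number of such walks along edges. By the rule for multiplying matrices,
$$P(x):=\big[(x\boldsymbol A+\boldsymbol A^\top)^\ell\big]_{u,v}=\sum_{k=0}^{\ell}\Phi_{u,v}(\ell,k)\,x^k, \tag{1}$$
since choosing $x\boldsymbol A$ from a factor makes a forward step and choosing $\boldsymbol A^\top$ makes a backward step.

### 4.2 The Limitations of Too Few Potentials

What a list of potentials can recover depends on the size of the set
$$\Omega=\{e^{\pm i4\pi q_j}:1\le j\le Q\}.$$

**Theorem 4.1.** *Let $\vec q$ be a nonempty list of real potentials, and let $\ell\ge|\Omega|$. There are two real-weighted graphs on the same nodes, and nodes $u,v$, such that the PEs $(\boldsymbol\lambda^{\vec q},z_u^{\vec q},z_v^{\vec q})$ coincide for suitable eigenbases, while $\Phi_{u,v}(\ell,\ell)$ differs.*

The proof is in Appendix A.

### 4.3 Recovery from Multiple Potentials

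**Theorem 4.2 (Huang et al., 2025a).** *Let $L$ be a positive integer, let $Q=\lceil L/2\rceil+1$, and let $q_1,\dots,q_Q\in[0,\frac14)$ be distinct. For every $\boldsymbol A\in\mathbb R^{n\times n}$, all nodes $u,v$ and all $0\le k\le\ell\le L$, the PE $(\boldsymbol\lambda^{\vec q},z_u^{\vec q},z_v^{\vec q})$ suffices to compute $\Phi_{u,v}(\ell,k)$ exactly.*

*Proof.* By (1), it is enough to compute $P$. For $q$ in $\vec q$ and $w=e^{i2\pi q}$, we have $w^2\boldsymbol A+\boldsymbol A^\top=w\boldsymbol A_q$, so
$$P(w^2)=w^\ell\,[\boldsymbol A_q^\ell]_{u,v}=w^\ell\sum_{r=1}^n(\lambda^q_r)^\ell\,z^q_{u,r}\,\overline{z^q_{v,r}}. \tag{2}$$
Since $P$ is real, $P(\bar w^2)=\overline{P(w^2)}$. Thus the PE gives the values of $P$ on $\Omega$. The angles $\pm4\pi q_j$ lie in $(-\pi,\pi)$ and are distinct except possibly for $+0=-0$, so $|\Omega|\ge2Q-1>L\ge\ell$. Therefore
$$P(x)=\sum_{\omega\in\Omega}P(\omega)\prod_{\eta\in\Omega\setminus\{\omega\}}\frac{x-\eta}{\omega-\eta}, \tag{3}$$
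because both sides have degree less than $|\Omega|$ and agree on $\Omega$. $\square$

Three consequences can be read off.

(a) **The decoder is explicit.** The value $\Phi_{u,v}(\ell,k)$ is the coefficient of $x^k$ in (3). The products in (3) depend only on $\vec q$, so the same products serve every graph, node pair and length. By (2), the answer does not depend on the eigenbases.

(b) **The condition is exact.** The hypotheses on $\vec q$ were used only to obtain $|\Omega|>\ell$. Together with Theorem 4.1, this shows that the PE determines length-$\ell$ profiles on all real-weighted graphs if and only if $|\Omega|>\ell$.

(c) **The sharper count follows too.** Any $\lfloor L/2\rfloor+1$ distinct potentials in the open interval $(0,\frac14)$ give $|\Omega|>L$, and no shorter list does. This is the count stated by Huang et al. (2025b). The endpoints need care, since each contributes only one point to $\Omega$. For example, when $L=1$, the potential $0$ alone cannot distinguish an edge from its reverse.

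**Example.** Huang et al. (2025a) observe that the paths $u\to m_1\to v$ and $u\leftarrow m_2\leftarrow v$ cancel at $q=\frac18$. For $L=\ell=2$ and $\vec q=(0,\frac18)$, we have $\Omega=\{1,i,-i\}$, and (2) gives $P(1)=2$ and $P(\pm i)=0$. Formula (3) returns $P(x)=x^2+1$, recovering both paths.

**Limitations.** Like the original theorem, ours uses the full spectrum and exact arithmetic. Formula (3) is badly conditioned when points of $\Omega$ are close. The lower bound needs real weights: with integer weights, $P$ has integer coefficients, so its value at one transcendental point $e^{i4\pi q}$ already determines it.

## 5 Conclusion

Up to a scalar, the magnetic matrix is $x\boldsymbol A+\boldsymbol A^\top$ evaluated at a point of the unit circle. Multi-q Mag-PE therefore samples the generating polynomial of the walk profile, and recovery comes down to counting the sample points.

## A Deferred Proof of Theorem 4.1

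*Proof.* We use two kinds of block, each with an entrance $a$ and an exit $b$. Unspecified edge weights are $1$.

- For each real $\omega\in\Omega$, take the edge $a\to b$ and an edge $b\to a$ of weight $-\omega$. This block has length $1$.
- For each nonreal pair $\{\omega,\bar\omega\}\subseteq\Omega$, take the paths $a\to m_1\to b$, $\;a\leftarrow m_2\leftarrow b$ and $a\to m_3\leftarrow b$. Give $b\to m_3$ weight $-2\operatorname{Re}\omega$. This block has length $2$.

Chain the blocks by identifying each exit with the next entrance, and append $\ell-|\Omega|$ forward edges. Call the graph $\boldsymbol A$, its first node $u$ and its last node $v$. A length-$\ell$ walk from $u$ to $v$ must advance at every step. Exactly one such walk is entirely forward, and it has weight $1$, so $\Phi_{u,v}(\ell,\ell)=1$.

Let $\boldsymbol S$ be diagonal, with $-1$ at $v$ and $1$ elsewhere. The second graph is $\boldsymbol A'=\boldsymbol S\boldsymbol A\boldsymbol S$, for which $\Phi'_{u,v}(\ell,\ell)=[\boldsymbol S\boldsymbol A^\ell\boldsymbol S]_{u,v}=-1$.

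Fix $q$ in $\vec q$, put $w=e^{i2\pi q}$, and consider the block belonging to $\omega=w^2$. Let $X_0$ be spanned by $e_a$ and the basis vectors of all nodes in earlier blocks.

- If $\omega$ is real, then $[\boldsymbol A_q]_{a,b}=w-\omega\bar w=0$. Put $X=X_0$.
- Otherwise, let $y=\sum_{j=1}^3[\boldsymbol A_q]_{m_j,a}\,e_{m_j}$. Then $[\boldsymbol A_qy]_b=\bar w^2+w^2-2\operatorname{Re}\omega=0$, so $\boldsymbol A_qy$ is a multiple of $e_a$. Put $X=X_0+\mathbb Cy$.

In both cases $X$ is invariant under $\boldsymbol A_q$, with $e_u\in X$ and $e_v\in X^\perp$. Since $\boldsymbol A_q$ is Hermitian, we may choose $\boldsymbol V_q$ with every column in $X$ or $X^\perp$. Let $\boldsymbol R$ be diagonal, with $1$ for the columns in $X$ and $-1$ for the others.

The unitary matrix $\boldsymbol S\boldsymbol V_q\boldsymbol R$ diagonalizes $\boldsymbol A'_q=\boldsymbol S\boldsymbol A_q\boldsymbol S$ with the same eigenvalues. Row $u$ of $\boldsymbol V_q$ is supported on the columns in $X$, so it is unchanged. Row $v$ is supported on the other columns, so it is negated twice. Hence the two PEs agree at every $q$ in $\vec q$. $\square$

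## B Discussion: Conventions

The preliminaries of Huang et al. (2025a) allow three readings of the theorem that their proof does not cover. Each is false, so Section 3 loses nothing by setting them aside.

**Reciprocal edges without a phase.** Suppose a reciprocal pair is given the entry $1$ in $\boldsymbol A_q$. The magnetic matrices of $u\rightleftarrows m\rightleftarrows v$ and $u\to m\leftarrow v$ are then conjugate by a diagonal unitary that changes only coordinate $m$. Their PEs at $u,v$ agree for all $q$, but $\Phi_{u,v}(2,2)$ is $1$ and $0$ respectively. The original proof excludes reciprocal pairs; with the matrix of Section 3 they cause no difficulty.

**Weights inside the phase.** Suppose an edge of weight $c$ is given the entry $ce^{i2\pi qc}$. Take $L=1$ and $\vec q=(0,\frac18)$. An edge of weight $8$ and its reverse then have the same magnetic matrices but different profiles. The original proof uses the entry $ce^{i2\pi q}$, as we do.

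**Unnormalized counts from the normalized Laplacian.** For $b=1,2$, let $H_b$ have two sources $u_b,v_b$, both pointing to the same $b$ sinks. Let $s$ and $t$ be the positive unit vectors that are constant on, and supported on, the sources and the sinks respectively. On $H_b$ we have $\boldsymbol N_q=w\,st^\top+\bar w\,ts^\top$. The vectors
$$(s+\bar wt)/\sqrt2,\qquad(s-\bar wt)/\sqrt2,\qquad(e_{u_b}-e_{v_b})/\sqrt2$$
are orthonormal eigenvectors with eigenvalues $1,-1,0$. Their entries at $u_b,v_b$ do not depend on $b$, and every vector orthogonal to all three vanishes at those nodes. In the disjoint union of $H_1$ and $H_2$, the pairs $(u_1,v_1)$ and $(u_2,v_2)$ therefore have the same PE for all $q$, under suitable orderings of the eigenbasis. Yet $\Phi_{u_b,v_b}(2,1)=b$.

So $\boldsymbol L_q$ must be paired with a normalized profile, as it is in the experiments of Huang et al. (2025a). The random-walk normalization used there, with steps $\boldsymbol D^{-1}\boldsymbol A$ and $\boldsymbol D^{-1}\boldsymbol A^\top$, multiplies the profile of $\boldsymbol N$ by $\sqrt{d_v/d_u}$, because both steps are obtained from $\boldsymbol N$ and $\boldsymbol N^\top$ by conjugating with $\boldsymbol D^{-1/2}$.
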